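# Near-Optimal Sparse Decision Trees on Independent Continuous Features in Subexponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal sparse decision tree minimizes error plus a penalty λ per leaf. Continuous features make such trees hard to compute, so practical solvers guess the thresholds and the depth. How much time does it take to compete with the best tree over all thresholds and all depths? Suppose the M features are independent, or have joint density at most a constant times the product of their marginals. Labels are arbitrary. For every fixed ε, we find a tree within ε of the optimal population objective, from random examples, in time

$$(M/\lambda)^{O(\log(1/\lambda))}+\exp\exp\big((\log(1/\lambda))^{5/6+o(1)}\big).$$

The second term is $\exp(\lambda^{-o(1)})$, whereas exhaustive search is exponential in 1/λ. The result also holds with a hard limit on the number of leaves. Under the randomized Exponential Time Hypothesis (ETH), the exponent 5/6 cannot be made arbitrarily small, even for uniform features and a perfect reference model.

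## 1 Introduction

Exact solvers for sparse decision trees, such as GOSDT (Lin et al. 2020), slow down sharply on continuous features. McTavish et al. (2022) recover speed by guessing thresholds, a depth limit and lower bounds with the help of a reference ensemble. Their guarantees depend on the reference model or on the guessed depth. The cost of competing with the unrestricted optimum is left open.

On arbitrary distributions the problem is NP-hard, even at constant error (Koch, Strassle, and Tan 2023). Independent features are the basic case in which one can hope for more. For uniform binary features a depth guess suffices, because an s-leaf tree can be truncated at depth log(s/ε).

For continuous features this fails. Label a uniform point of $[0,1]^M$ by whether every coordinate exceeds 1/M. A tree with M+1 leaves is exact, but every tree of depth o(M) has constant error. Many individually negligible cuts matter together, and there are exponentially many ways to choose them.

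We give an approximation scheme that avoids this search. It guesses the few large cuts and a short summary of each leaf. A linear program then supplies probabilities for the small cuts, and each feature chooses its own cuts independently.

The difficulty is that guesses low in the tree change the probabilities of cuts already made. We control this by *rehearsing* random descents before committing to a cut, and by repairing each feature's cuts at all dyadic scales.

A companion lower bound shows that a doubly exponential term is necessary under randomized ETH. Our results concern asymptotic complexity, and the algorithm is not practical.

## 2 Related Work

**Learning trees under product distributions.** For uniform binary features, Mehta and Raghavan (2002) find a tree of optimal size in quasi-polynomial time. Blanc et al. (2022) reach almost polynomial time with queries.

For independent real features, the closest result is by Blanc, Lange, and Tan (2020). It assumes monotone labels, competes with s-leaf trees of depth O(log s), and returns $s^{\tilde O(\log s/\varepsilon^2)}$ leaves. The greedy analysis of Moakhar et al. (2026) also allows trees larger than optimal, as does the distribution-free algorithm of Ehrenfeucht and Haussler (1989). We know of no earlier scheme that keeps the optimal size and runs in time $\exp(s^{o(1)})$ on poly(s) uniform continuous features.

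**Hardness.** The lower bounds of Koch, Strassle, and Tan (2023, 2024) use specially constructed non-product distributions.

**Borrowed tools.** We use the hierarchy of Sherali and Adams (1990). Rounding by conditioning follows Barak, Raghavendra, and Steurer (2011) and, along trees, Rothvoß (2011). Rehearsal resembles the nested simulation of Chen and Goldberg (2018).

Lemma 4.3 adapts the pruning argument of Blanc et al. (2022). Lemma 4.5 resembles the dimension reduction of Diakonikolas et al. (2021). The lower bound uses sum-check (Lund et al. 1992), in the style of Kalai and Raz (2008), and a product argument as in Drucker (2012).

## 3 Notation and Objectives

Examples (X,Y) lie in $\mathbb R^M\times\{0,1\}$. A tree t makes tests $x_j\le\tau$ or $x_j<\tau$. It has |t| leaves and loss $\mathcal L(t)=\Pr[t(X)\ne Y]$. We consider two objectives:

$$\text{minimize }\ \mathcal L(t)+\lambda|t|,\tag{1}$$

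$$\text{minimize }\ \mathcal L(t)\quad\text{subject to } |t|\le s.\tag{2}$$

The features are *C-bounded* if the law of X has density at most C with respect to the product of its marginals. Independent features are 1-bounded. The marginals may be unknown and may have atoms.

## 4 Methodology

**Theorem 4.1 (Subexponential approximation scheme).** *Fix ε>0 and C≥1. Given λ≤1/2 and independent examples with C-bounded features, a randomized algorithm returns, with probability at least 2/3, a tree within ε of the infimum in (1). It uses $(M/\lambda)^{O(\log(1/\lambda))}$ examples and time*

$$(M/\lambda)^{O(\log(1/\lambda))}+\exp\exp\big((\log(1/\lambda))^{5/6+o(1)}\big).$$

*The same holds for (2), with s≥2 in place of 1/λ and an output of at most s leaves.*

This section describes the algorithm. Appendix A contains the proofs.

### 4.1 Reducing to a Grid

Appendix A.1 reduces (1) to the following problem. The cube $[0,1]^M$ has a grid of spacing 1/q, where q=Θ(1/(ελ)) is a power of two. All boxes are unions of grid cells. We write |B| for the volume of B and $B_j$ for its j-th side.

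Functions $a_0,a_1\ge0$ are constant on cells and satisfy $a_0+a_1\le1$. The *gain* of a box is

$$g(B)=\max_y\int_B a_y-\lambda .$$

OPT is the largest total gain of the leaves of a tree. It suffices to produce a random tree with $\mathbb E\sum_{\text{leaves}}g^+\ge \mathrm{OPT}-O(\varepsilon)$.

We take λ sufficiently small in terms of ε and set

$$\ell=\ln(1/\lambda),\quad \delta=\varepsilon/\ell,\quad D=\lceil\ell^3\rceil,\quad H=\ell^{1/6},\quad \eta=\varepsilon/H,$$

$$L=\lceil5\log_2\ell\rceil,\quad k=\lceil40\ell\rceil,\quad n_0=\lceil e^{\ell^{5/6}/\varepsilon}\rceil,\quad \Xi=\lceil2/\lambda\rceil .$$

On a box J, inner products refer to the uniform probability measure. We write $f=\sum_S f_S$ for the Efron–Stein decomposition.

**Lemma 4.2 (Low-degree sketches).** *From $(M/\lambda)^{O(\ell)}$ examples, with high probability, we can compute for any box J with |J|≥λ functions $\hat a_y$ on J of degree at most k such that $\sum_y\|\hat a_y\|^2\le2$ and $|\langle a_y-\hat a_y,f\rangle|\le\lambda^{12}$ for every product $f=\prod_j f_j(x_j)$ with $0\le f_j\le1$.*

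Define the influence $\iota_j(J)=\sum_y\sum_{S\ni j}\|\hat a_{y,S}\|^2$. Then $\sum_j\iota_j(J)\le2k$. Let V(B) be the maximum over trees on B of

$$\sum_{\text{leaves }A}\big(g(A)-\delta|A|\ln(1/|A|)\big).$$

**Lemma 4.3 (Only influential features are cut).** *If t attains V(B), where |B|≥λ and J⊇B, then*

$$E_j:=\sum_{\text{leaves }A}|A|\ln(|B_j|/|A_j|)\le4|J|\,\iota_j(J)/\delta^2 .$$

*Also V(cube)≥OPT−2ε, and we may assume $M\le\lambda^{-4}$.*

### 4.2 Replacing Depth by Rounds

A *slot* is a feature together with one end of [0,1]. Positions on a slot are measured from that end.

A *round* at a box B chooses a *core* B′⊆B with |B′|≥|B|/2. This removes a possibly empty *slice* from each slot. The children of B are the core and one *exit* per nonempty slice. The exit is B′ with the relevant side replaced by the slice. Children may be deleted, and points in no child are discarded.

**Lemma 4.4 (Few rounds suffice).** *There is a tree of rounds of depth less than D, with all nodes of volume at least λ, whose leaves are cores and have total gain at least OPT−O(ε). In a round at B, for every J⊇B, each slice of feature j has length at most $8\delta^{-2}\iota_j(J)|J|/|B|$.*

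### 4.3 Guessing a Blueprint

We try each $n=2^in_0^2$ with $1\le i\le\lceil H\rceil$. A feature trimmed by at most 1/n will stay *hidden*, meaning that we do not guess its cuts.

**Tracks.** Let G consist of the numbers $(1+i2^{-L})2^{-p}$ with $0\le i\le2^L$ and $1\le p\le\log_2q$. A *track* is a nondecreasing sequence $0=\theta_0,\theta_1,\dots,\theta_D$ in G∪{0}. It records the margin trimmed from one slot.

A track makes the *move* z=(r,u,v) at time r if $\theta_{r-1}=u<v=\theta_r$. This move *covers* (u,v] and has size |z|=v−u. The *fate* of a point is the move that covers it, or ⊥ if there is none.

**Addresses.** An *address* α is a sequence of fewer than D *steps*. A step contains:

- a list of at most 2ℓn features, each with its side in the core;
- a direction: the core, a slot of a listed feature (a *public exit*), or a slot of a hidden feature together with a move (a *hidden exit*);
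- a token count m∈{1,…,Ξ}, and a box J with |J|≥λ and at most 2ℓn proper sides.

The root has m=Ξ and J equal to the cube. A feature is hidden until it is listed or used for a hidden exit.

The *cap* of feature j at α is $8e^{4H}\delta^{-2}\sum_J\iota_j(J)$, summed over the boxes along α, including the root's. The caps of all slots sum to at most $e^{5H}$.

A point is *safe* for α if, at every step:

1. it lies in each listed side, except that it lies beyond that side on the slot of a public exit;
2. for a hidden exit with move (r,u,v), it lies in (u+η(v−u),v] on that slot;
3. it is more than 1/n from both ends of each previously hidden feature that the step lists.

Let J° be the smallest box containing the safe points.

**Leaf summaries.** For a label y, define

$$F(h)=\int_{J^\circ}a_y(x)\prod_{j\text{ hidden}}(1-h_j(x_j))\,dx,\qquad |h|=\sum_j\int h_j .$$

Let 𝒟 be the polytope of tuples of grid step functions with $0\le h_j\le1$, $\int h_j\le1/n$ and |h|≤H.

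**Lemma 4.5 (Short leaf summaries).** *If |J°|≥λ, we can compute at most $2^n$ polytopes K⊆𝒟 covering 𝒟, and numbers $F_K$, such that on each K, |h| varies by at most 1 and $0\le F-F_K\le4\varepsilon e^{-H}|J^\circ|$.*

**Blueprints.** A *blueprint* assigns three kinds of variables to every address α.

- plan(α) is either a leaf description (y,K), or a list of core sides together with steps to the surviving core and public exits.
- move(α,σ), for each slot σ, is empty or a move, optionally with a step to its hidden exit.
- token(α,ξ), for 1≤ξ≤m(α), is a step or "stop".

An address *exists* if each of its steps is named by its parent's plan or move variables. At existing addresses we require the following.

- **(C1)** Named steps agree with the plan and the move, with at most one per direction. Only hidden features move, and nothing moves at a leaf. Each slot's moves along α form a track of multiples of 1/q, bounded by 1/n and by the cap. A hidden exit with move z has at most 8|z|m(α) tokens.
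- **(C2)** A step c is the value of exactly m(c) tokens if it is named, and of none otherwise.
- **(C3)** The current track values of all slots sum to at most H.
- **(C4)** At a leaf, |J°|≥λ and $|J^\circ|e^{-|h|}\le12m(\alpha)/\Xi$ throughout K. The indicators of the hidden features' margins form a point of K.

A *walk* starts at the root and repeatedly follows a uniformly random token. Its *reward* is $\Xi(F_K-\lambda)^+/m(\alpha)$ if it reaches a leaf α, and 0 otherwise. By (C4), rewards are at most 12.

**Lemma 4.6 (A good blueprint exists).** *For one of our values of n, some blueprint has expected reward at least OPT−O(ε).*

### 4.4 Rehearsing the Future

Let $N=\lceil L^6H^5/\varepsilon^4\rceil$ and $\Lambda=(3D)^{N+3}$. We maximize expected reward over the level-Λ Sherali–Adams relaxation and keep the best n.

A solution consists of consistent distributions on all sets of at most Λ variables. Each constraint above is linear in functions of at most 3D variables. We impose it in expectation, multiplied by the indicator of any assignment to at most Λ/2 variables.

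A randomized procedure that adaptively reads at most Λ/2 variables therefore has a well-defined transcript distribution. Additional reads do not change that distribution. Given the transcript, all constraints hold in conditional expectation.

Define Walk(κ) recursively. At each node it visits, it does the following.

1. Read the plan.
2. If κ≥1, run Walk(κ−1) from this node with fresh coins, as a rehearsal.
3. Record the transcript so far, including coins, as a *checkpoint*.
4. Unless the node is a leaf, follow a random token.

For κ≤N it reads at most $(3D)^{\kappa+1}$ variables. Its expected reward does not depend on κ.

Halve (0,1] recursively until no point of G lies strictly inside a piece. Call all intervals so obtained *tree intervals*. The *context points* of a tree interval I are the nonzero left endpoints of I and its ancestors. There are at most L+1 of them.

A *pattern* π of I assigns moves to the context points and the right endpoint, as the fates of some track do. Its time is that of its last move.

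For a given slot, let f(π) be the conditional probability that the track along the walk shows π, given the checkpoint at the time of π. It is zero if that checkpoint is not reached. Let P be the conditional law of the track given the entire transcript.

**Lemma 4.7 (Rehearsal stabilizes the past).** *For κ uniform in {0,…,N−1},*

$$\Delta:=\mathbb E\sum_{\text{slots}}\sum_{I,\pi}|I|\,|f(\pi)-P(\pi)|=O\big(\varepsilon^2/(L^2H)\big).$$

That is, later guesses barely change the probabilities of earlier cuts.

### 4.5 Choosing the Hidden Cuts

Sampling each move given the previous one could accumulate error over D rounds. The next lemma loses only a factor $L^2=O(\log^2D)$. For a procedure that announces moves, the *realized fate* of x is the first announced move whose upper end is at least x, or ⊥ if there is none.

**Lemma 4.8 (Online cutting).** *There is a randomized procedure that receives each estimate f(π)≥0 at the time of π and announces at most one move at each time. It announces only last moves of patterns with positive estimates. For any fixed estimates and any law P on tracks, let d(x) be the total variation distance between the realized fate of x and its fate under P. Then*

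$$\int_0^1d(x)\,dx=O\Big(L^2\sum_{I,\pi}|I|\,|f(\pi)-P(\pi)|+L2^{-L}\,\mathbb E_P\theta_D\Big).$$

**Rounding Algorithm.** Draw κ and build a tree from the root. Each node carries a transcript of Walk(κ). Each slot runs the procedure of Lemma 4.8 along every branch, with coins independent of the other slots and of the transcripts.

1. Extend the transcript to its checkpoint using its conditional law. If the plan is a leaf, output its label.
2. Give the new estimates to the slots. Build a decision list that cuts at the listed core sides and at the upper end of each announced move.
3. Keep the children named by the plan.
4. An announced move z=(r,u,v) is *clean* if no earlier announcement on its slot passed u+η(v−u). Let p(z) be the probability, over the slot's coins, that z is announced cleanly. Let f(z) be its checkpoint probability. Accept a clean z with probability min(1,f(z)/p(z)). Then draw the slot's move variable from the checkpoint law conditioned on z, and keep the exit it names, if any.
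5. In each kept child, extend the transcript conditioned on the walk entering that child, and recurse. All other branches end in dummy leaves.

**Lemma 4.9 (Guarantee on rounding).** *The expected sum of $g^+$ over the non-dummy leaves is at least the value of the linear program minus O(ε).*

## 5 When Faster Search Is Impossible

**Theorem 5.1 (Hardness with a perfect reference).** *A deterministic quasi-polynomial-time reduction maps a 3-CNF formula to an integer s and a tree T on $[0,1]^M$, with M≤s≤|T|² and |T|≤s², such that:*

- *if the formula is satisfiable, some tree with at most s leaves equals T;*
- *otherwise, every tree with at most $s2^{\sqrt{\log_2s}}$ leaves disagrees with T on volume at least 1/2−o(1).*

Take uniform X, Y=T(X) and λ=1/(100s). The optimum of (1) is at most 0.01 in the first case and at least 0.49 in the second. Moreover, log(1/λ) is polylogarithmic in the size of the formula.

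Under randomized ETH there is thus a constant c>0 such that accuracy 0.4 is unattainable in time $\exp\exp((\log(1/\lambda))^c)$, even when T is supplied. Appendix B proves the theorem.

## 6 Conclusion

Assume randomized ETH, and consider poly(1/λ) independent features and a fixed small accuracy. Sparse tree optimization then has complexity $\exp\exp((\log(1/\lambda))^{\Theta(1)})$, with inner exponent below one. It lies strictly between quasi-polynomial and exponential time. The exact inner exponent remains open.

## Appendix A: Theorems and Proofs

### A.1 Reduction to a Grid

Pair each $X_j$ with an independent uniform $U_j$ and order the pairs lexicographically. This removes atoms. With high probability, empirical quantiles from poly(M,q) examples give q bins per feature, each of probability at most (1+1/M)/q. Every cell then has probability at most $3Cq^{-M}$.

Set $a_y=q^M\Pr[\text{cell},Y=y]/(3C)$, and rename λ/(3C) as λ. For a grid tree with majority labels, objective (1) equals $1-3C\sum g$.

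Only trees with O(1/λ) leaves matter, so moving their thresholds to bin boundaries costs O(ε). Conversely, fixing U at random turns a grid tree into an ordinary tree of no greater size and the same expected loss.

Deleting a leaf and contracting its parent only enlarges the other leaves. We can therefore delete dummy leaves and leaves of negative estimated gain, which achieves total gain $\sum g^+-O(\varepsilon)$.

The excess objective is nonnegative. Markov's inequality and a rescaling of ε give the success probability. If λ exceeds a constant depending on ε and C, we use exhaustive search.

### A.2 Proof of Lemma 4.2

If the factors of f have means $p_j$, then

$$\sum_S2^{|S|}\|f_S\|^2\le\prod_j\big(p_j^2+2p_j(1-p_j)\big)\le1.$$

So the part of f above degree k has norm at most $2^{-k/2}\le\lambda^{13}$.

It remains to estimate the degree-≤k part of $a_y$ within $\lambda^{13}$. That part is a signed sum of $(2M)^{O(k)}$ conditional means. Each value of a conditional mean is a box integral divided by a volume of at least $\lambda q^{-k}$. Boxes have VC dimension 2M, so $(Mq)^{O(k)}$ examples estimate all these integrals accurately enough, simultaneously. ∎

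### A.3 Proof of Lemma 4.3

Comparison with a single leaf shows that t has at most 2/λ leaves and that its internal nodes have volume at least λ. Hence $E_j\ge\lambda/q\ge\lambda^3$ whenever t uses feature j.

Answer every test on j using one uniformly random value from $B_j$. A leaf A survives with probability $p_A=|A_j|/|B_j|$, and its j-th side becomes $B_j$. The number of leaves does not grow, and the expected entropy penalty falls by $\delta E_j$.

Let $\varphi_y$ be the indicator of {t=y} minus its average over $x_j\in B_j$, extended by zero outside B. Optimality of t gives

$$\delta E_j\le\sum_y\int a_y\varphi_y.$$

Each $\varphi_y$ has mean zero along coordinate j, and $\sum_y\int\varphi_y^2\le\sum_A|A|(1-p_A)\le E_j$. Together they are combinations of at most 4/λ box indicators with coefficients in [−1,1]. Lemma 4.2 and Cauchy–Schwarz give

$$\delta E_j\le\sqrt{|J|\,\iota_j(J)E_j}+4\lambda^{11}.$$

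If t uses j, the last term is at most $\delta E_j/2$. This proves the bound.

A tree attaining OPT has leaf entropy at most ln(2/λ), so V(cube)≥OPT−2ε. A tree attaining V(cube) uses only features with $\iota_j(\text{cube})\ge\delta^2\lambda^3/4$. There are at most $\lambda^{-4}$ such features. We keep these and draw a fresh sample. ∎

### A.4 Proof of Lemma 4.4

At B, take a tree attaining V(B). Follow larger children for as long as the volume stays at least (1−δ)|B|, and let B′ be the last box reached. Make a round with core B′.

If B′ is a leaf of that tree, declare it a leaf. Otherwise make its split a second round, with the larger child as core. Recurse on the exits of the first round and on both children of the second. Delete boxes of volume below λ, for which V<0.

Each recursive call shrinks the volume by a factor of 1−δ or better. So there are at most ℓ/δ+1 levels of recursion, and fewer than D rounds on any path.

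For A′⊆A, restricting a tree shows that V(A′)≥V(A)−2|A∖A′|. Apply this to each box cut off along the followed path, restricting its other sides to those of B′. The restricted boxes of one slot partition its exit by cuts on a single feature. Their values therefore sum to at most V of that exit.

Only points outside B′ in two or more coordinates are lost, and they have volume at most 2δ²|B|. The total loss is at most 4δ²(ℓ/δ+1)=O(ε).

In either kind of round, the core is a node of an optimal tree for the parent box B. A slice of length p on feature j thus forces $E_j\ge p|B|/2$. Now apply Lemma 4.3. ∎

### A.5 Proof of Lemma 4.5

Put $t_j=\int h_j$, $w_j=t_j-h_j$ and $v_j=w_j/(1-t_j)$. With $\|w\|^2=\sum\|w_j\|^2$, we have ‖w‖²≤H, ‖v‖²≤2H and $\|v-w\|\le2\sqrt H/n$. Up to $\lambda^{12}$,

$$F(h)/|J^\circ|=\Gamma(v)\prod_j(1-t_j),\qquad\Gamma(v)=\Big\langle\hat a_y,\prod_j(1+v_j)\Big\rangle .$$

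On tuples of mean-zero functions define $\mathcal Au=\sum_j\mathbb E_{x_j}[u_j\hat a_y]$. Its squared Hilbert–Schmidt norm is at most $\sum_j\iota_j(J^\circ)\le2k$.

The derivative of Γ in direction u is $\langle\mathcal Au,\prod(1+v_j)\rangle$, and $\|\prod(1+v_j)\|\le e^H$. Also $\prod(1-t_j)=e^{-|h|}\pm H/n$. Hence

$$|F(h)-F(h')|/|J^\circ|\le e^H\|\mathcal A(w-w')\|+2e^H\big||h|-|h'|\big|+n^{-1/2}.$$

Let $\tau=e^{-3H}$. At most 2k/τ² singular values of 𝒜 exceed τ. Divide |h|, and the coordinates of w along the corresponding right singular vectors, into intervals of length τ. These are linear functions of h, so we obtain $\exp(e^{O(H)})\le2^n$ polytopes.

Within one polytope, $\|\mathcal A(w-w')\|\le\tau(\sqrt{2k}+2\sqrt H)$. So F varies by at most $\varepsilon e^{-H}|J^\circ|$, with enough slack to use rational approximations of the singular vectors. To get $F_K$, evaluate the sketch at one point of K and subtract $2\varepsilon e^{-H}|J^\circ|$. ∎

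### A.6 Proof of Lemma 4.6

Follow a uniform point through the tree of Lemma 4.4 until it reaches a leaf or is discarded.

**Thin slices.** Call a slice *thin* if it has length at most $1/n_0$ and is cut from a side of length at least 1/2. Let W be the total length of the thin slices in the rounds that the point visits.

Taking a thin exit multiplies the volume by at most $2/n_0$, so a path takes at most 3εH of them. In each round, the chance of taking one is at least half of their total length. Therefore 𝔼W≤6εH.

**Choosing n.** Let $1-t_j$ be the side lengths of the core of the last round visited. Then $\sum t_j\le2\ell$, and the $t_j$ that are at most $1/n_0$ sum to at most W. Summing over our values of n,

$$\sum_n\frac{\#\{j:t_j>1/n\}}n\le2\sum_j\min(t_j,n_0^{-2})\le2W+4\ell/n_0 .$$

Fix n with $\mathbb E\,\#\{j:t_j>1/n\}\le13\varepsilon n$.

**The blueprint.** Each round lists the features whose core side is shorter than 1−1/n. There are at most 2ℓn of them.

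A node B gets m=⌊Ξ|B|⌋ tokens. Its box J keeps the sides of B shorter than 1−1/n and has [0,1] elsewhere. The track of a slot is its margin rounded down to G∪{0} while the feature is hidden, and is constant afterwards.

Delete nodes where the tracks sum to more than H. This loses volume at most Pr[W>H]≤6ε. Also delete each hidden exit whose true slice (u,v] has $v-u<2^{1-L}v$. For the remaining hidden exits, |z|≥(v−u)/2, which gives the token bound in (C1).

Hidden margins are at most 1/n, and rounding changes them by a factor $1+O(2^{-L})$. So $|B|\ge|J|e^{-|h|}/2\ge e^{-4H}|J|$, where h indicates the rounded hidden margins of B. Lemma 4.4 now gives the caps. Children are disjoint, so tokens can be assigned as in (C2).

**Unsafe points.** Condition 1 of safety always holds along the point's path. In one round, the chance of taking a deleted hidden exit or violating condition 2 is $O(\eta\sum|z|+2^{-L}H)$, where the sum is over that round's moves. Over a path this totals $O(\eta H+2^{-L}DH)=O(\varepsilon)$.

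Condition 3 fails with probability at most 4/n for each newly listed feature. By the choice of n, this also totals O(ε).

**Leaves.** For a surviving leaf A, use its best label. Then F(h) is at least the integral of $a_y$ over the safe points of A. Delete the leaf if |J°|<λ, and otherwise choose K containing h.

Since A is a core, J°⊆J. Hence $|J^\circ|e^{-|h|}\le2|A|\le4m/\Xi$. This gives (C4), and also $F(h)-F_K\le8\varepsilon|A|$.

The walk reaches each leaf with probability m/Ξ. Its expected reward is therefore $\sum(F_K-\lambda)^+\ge\mathrm{OPT}-O(\varepsilon)$. ∎

### A.7 Proof of Lemma 4.7

Let Ψ(p)=p ln(1/p). For Walk(κ), summing over slots, intervals and patterns, put

$$\Phi_\kappa=\mathbb E\sum|I|\Psi(f(\pi)),\qquad\Phi'_\kappa=\mathbb E\sum|I|\Psi(P(\pi)).$$

**Monotonicity.** We claim that $\Phi_{\kappa+1}\le\Phi'_\kappa$. Fix an address α and a pattern whose time is the round at α. From the checkpoint of Walk(κ+1) at α, retain only:

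- at each earlier node, the plan, the token followed, and the run of Walk(κ−1), if any, with which that node's rehearsal begins;
- the entire rehearsal at α.

This is a complete run of Walk(κ) from the root through α, with the correct joint law with the pattern. The checkpoint refines it, so Jensen's inequality proves the claim.

**Initial value.** The tree intervals inside (0,θ] have total length at most (L+3)θ. By (C3), $\mathbb E\sum|I|P(\pi)=\mathbb E\sum|I|f(\pi)\le(L+3)H$.

Each interval has $e^{O(L^2)}$ patterns, and only intervals below the cap have patterns of positive probability. Using $\Psi(p)\le6Hp+e^{-6H}$ for these patterns gives $\Phi_0=O(LH^2)$.

**Averaging.** By monotonicity, the average of $\Phi_\kappa-\Phi'_\kappa$ is O(LH²/N). Since f(π) is the conditional expectation of P(π) at the checkpoint,

$$\mathbb E[\Psi(f)-\Psi(P)]=\mathbb E[P\ln(P/f)-P+f]\ge\mathbb E(\sqrt P-\sqrt f)^2 .$$

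Cauchy–Schwarz gives Δ²=O(LH·LH²/N), as required. ∎

### A.8 Proof of Lemma 4.8

Fix the estimates and P. Let $e(I)=\sum_\pi|f(\pi)-P(\pi)|$ over the patterns of I.

If I has context points, their fates form a pattern of I⁻, the longest tree interval ending where I begins, unless one of them is ⊥. Set $\bar e(I)=e(I)+\bar e(I^-)$, omitting the second term when there is no context. The term e(I′) occurs only for I′ itself and for intervals inside its right sibling. So

$$\sum_I|I|\bar e(I)\le(L+2)\sum_I|I|e(I).\tag{3}$$

**Kernels.** Order all moves in a way that refines their times. Given context fates c, define a law $Q_I(\cdot\mid c)$ for the fate of the right endpoint of I.

- If the last fate in c is ⊥, or covers that endpoint, repeat it.
- Otherwise give the moves z, in order, mass f(c,z)/f(c), truncating when the total reaches 1. The remainder goes to ⊥.

The empty context has f(c)=1. If f(c)=0, all mass goes to ⊥.

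Truncation at most doubles the ℓ₁ error. Treating the cases f(c)≥P(c)/2 and f(c)<P(c)/2 separately gives

$$\sum_cP(c)\,\mathrm{TV}\big(Q_I(\cdot|c),P(\cdot|c)\big)\le4\big(e(I)+e(I^-)\big).$$

Hence sampling along the chain …, I⁻, I produces fates within total variation $O(\bar e(I))$ of their joint law under P.

**Correction.** Suppose a *proposal* is generated online with law p, and we want an online *output* with law p′. View both as subprobability vectors on moves, with total masses |p| and |p′|. Let ζ=‖p−p′‖₁. Let $A_z$ and $A'_z$ be the probabilities of no selection before z.

For each z use one uniform variable. Each process selects the first z whose variable is below its hazard, $p_z/A_z$ or $p'_z/A'_z$ respectively. These variables can be drawn online, conditionally on the behavior of the proposal. The two selections differ with probability at most

$$\sum_z\min(A_z,A'_z)\Big|\frac{p_z}{A_z}-\frac{p'_z}{A'_z}\Big|\le\zeta+\sum_zp_z\min\Big(1,\frac\zeta{A_z}\Big)+\sum_zp'_z\min\Big(1,\frac\zeta{A'_z}\Big).$$

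The middle sum is at most $\int_{1-|p|}^1\min(1,\zeta/t)\,dt\le L\zeta+2^{1-L}|p|$, and the last sum is bounded in the same way. The total is $O(L\zeta+2^{-L}|p'|)$.

**The procedure.** Gen(I,c) outputs a fate with law exactly $Q_I(\cdot|c)$. If I is not halved, it samples directly. Otherwise let I₀ and I₁ be its halves.

1. Obtain z from Gen(I₀,c).
2. Obtain a proposal from Gen(I₁,(c,z)).
3. Correct the proposal to the law $Q_I(\cdot|c)$. Say that I *fails* if the output differs from the proposal.

Start at (0,1]. All calls run concurrently, and every probability needed at time r depends only on estimates received by then.

Both (c, proposal) and (c, output) are close in law to the true fates. So I fails with probability

$$O\big(L\bar e(I)+L\bar e(I_1)+2^{-L}P[\theta_D\ge\sup I]\big).\tag{4}$$

For x∈G, let Z(x) be the output of the longest tree interval ending at x. The *principal point* of a move is the point of G with smallest denominator that it covers. A move z is a *candidate* if Z equals z at its principal point. At each time, announce the candidate with the largest upper end.

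**Correctness.** Call x∈G *good* if no tree interval containing it fails. We show that the realized fate of a good x is Z(x).

Call fates at two points *compatible* if they are equal, or if the left one is strictly earlier and neither covers the other's point. Here ⊥ is later than every move and covers nothing. Compatibility is transitive along increasing points, and every output is compatible with its context.

Descending through the intervals that contain x, none of which fails, shows that Z(x) is compatible with Z at all their nonzero endpoints. Any other point y>x has one of these endpoints, at least x, as a context point. So Z(x) is compatible with Z(y) for every y>x. In particular, a candidate lying entirely above x is strictly later than Z(x).

Now let z cover x and have principal point y≠x. The smallest tree interval containing x and y has its midpoint covered by z. So y is that midpoint or the interval's right endpoint. In both cases y is an endpoint of a tree interval containing x.

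By compatibility, z is a candidate exactly when Z(x)=z. This is also true when y=x. The claim follows.

Fates are constant on each unhalved interval I. There, d is at most $O(\bar e(I))$ plus the failure probabilities of the ancestors of I. Integrating and applying (3) and (4) finishes the proof. ∎

### A.9 Proof of Lemma 4.9

Let Pr(ω) be the probability of a complete transcript ω of Walk(κ). Let Err(ω) be the sum over slots of the integral in Lemma 4.8. Lemma 4.7 and (C3) give 𝔼Err=O(ε²/H).

**Chance of building a leaf.** By (C2), the walk enters a child c with probability m(c)/m(α) times the checkpoint probability that c is named. The algorithm keeps each child named by the plan. It accepts a move z with probability min(p(z),f(z)).

Hidden exits on one path use distinct features, and hence independent coins. If ω ends at a leaf with m tokens, the algorithm therefore builds that leaf, with transcript ω, with probability

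$$\Pr(\omega)\,\frac\Xi m\prod_{\text{hidden exits }z}\min\big(1,p(z)/f(z)\big).\tag{5}$$

**Gain of that leaf.** Consider a safe point whose hidden coordinates avoid all announced margins. It reaches the leaf:

- Condition 1 handles the public cuts.
- Condition 2 and cleanness handle the features used for hidden exits.
- Condition 3 handles earlier announcements on features that are listed later.

All cuts are on the grid, so the same holds for points of J°.

Let $h'_j(x)$ be the probability that x lies in an announced margin of feature j. The remaining hidden features use independent coins, which the conditioning in (5) does not affect. So the expected gain is at least F(h′)−λ.

Let h be the mean margin indicator under P. Then h∈K by (C4), and ‖h−h′‖₁≤Err. Comparing both with max(h,h′),

$$F(h')\ge F(h)-2|J^\circ|e^{-|h|}\,\mathrm{Err}\ge F_K-24(m/\Xi)\,\mathrm{Err}.$$

With (5) and Jensen's inequality, the expected positive gain is at least

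$$\mathbb E[\text{reward}]-24\,\mathbb E\,\mathrm{Err}-12\,\mathbb E\sum_{\text{hidden exits }z}(1-p(z)/f(z))^+.$$

**Missed exits.** By (C1), the walk exits through z with conditional probability at most 8|z|f(z). So the last expectation is at most $8\,\mathbb E\sum|z|(f(z)-p(z))^+$, summed over all slots and moves.

Summing patterns of unhalved intervals gives $\mathbb E\sum|z||f(z)-P(z)|\le\Delta$. If a point in the lowest η fraction of z has realized fate z, then z was announced cleanly. Averaging over such points gives $\sum|z|(P(z)-p(z))^+\le\mathrm{Err}/\eta$.

The total loss is O(Δ+𝔼Err/η)=O(ε). ∎

### A.10 Proof of Theorem 4.1

Lemmas 4.6 and 4.9, with Appendix A.1, give the guarantee for (1).

**Running time.** Reducing to $M\le\lambda^{-4}$ takes time $(M/\lambda)^{O(\ell)}$. Afterwards, addresses and variable values have poly(n) bits. The linear program therefore has size

$$\exp(\Lambda\,\mathrm{poly}(n))=\exp\exp\big(O(\ell^{5/6}L^7/\varepsilon^4)\big).$$

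The rounded tree has at most $(2M+1)^D$ leaves. Each p(z) can be computed by enumerating the exp(poly(ℓ)) joint outputs of one slot's calls to Gen. So rounding fits within the same bound.

**A hard leaf budget.** For (2), take λ=ε/s. Replace V(B) by the optimum over trees with a given leaf budget. In Lemma 4.4, each child inherits the number of leaves that the optimal tree spends on it. No comparison tree in Lemmas 4.3 and 4.4 uses more leaves, so the blueprint has at most s leaves.

Add to each step a budget between 1 and m, with budget s at the root. Add the linear constraint that the children's budgets sum to at most the parent's. After deleting nodes with no leaf below them, the blueprint's leaf counts satisfy this constraint.

Fix a node built by the algorithm, and its checkpoint. The budgets of its kept hidden exits are independent across slots, and each is at most 8m/n. Each exit is kept with at most its checkpoint probability, so their mean total fits the remaining budget. By the variance bound, the expected overflow is at most $m\sqrt{8/n}$.

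The argument for (5) shows that the expected total of m over all built nodes is at most DΞ. So the expected number of non-dummy leaves in excess of s is at most $D\Xi\sqrt{8/n}\le\varepsilon s$. The total positive gain is at most 1. Deleting the excess leaves of least gain therefore costs O(ε) in expectation. ∎

## Appendix B: Proof of Theorem 5.1

Notation here is independent of Appendix A, and logarithms are binary. By the PCP theorem (Arora et al. 1998), we may assume the following. The formula has n clauses, each on three distinct variables, with n large. If it is unsatisfiable, every assignment violates at least a constant fraction α of the clauses.

### B.1 A Game

Index the variables by $\{0,1\}^K$, where K=⌈log 3n⌉. Take a prime field 𝔽 of size Q∈[2K,4K]. A *message* is a triple $p=(p^c)_{c=1}^3$ of affine polynomials. There are A=Q⁶ messages. For a clause on variables y¹,y²,y³, let

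$$\mathrm{in}_r(p)=(p^c(y^c_r))_c,\qquad\mathrm{out}_\rho(p)=(p^c(\rho))_c .$$

A *strategy* for the clause picks $p_r$ as a function of $\rho_1,\dots,\rho_{r-1}$, for r≤K. The triple $\mathrm{in}_1(p_1)$ must be a Boolean assignment satisfying the clause.

A table $W:\mathbb F^K\to\mathbb F$, shared by all clauses, supplies a last message $p_{K+1}=W(\rho)$, with $\mathrm{in}_{K+1}(p_{K+1})=(W(\rho),W(\rho),W(\rho))$. Clause i *passes at* ρ if $\mathrm{out}_{\rho_r}(p_r)=\mathrm{in}_{r+1}(p_{r+1})$ for all r≤K.

If the formula is satisfiable, let W be the multilinear extension of a satisfying assignment. The messages $p^c_r(X)=W(\rho_{<r},X,y^c_{>r})$ always pass.

Suppose instead that two strategies give one variable different values. If both pass, their polynomials for that variable agree at some challenge. In the first such round the polynomials are distinct, which has probability at most K/Q≤1/2.

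So clauses that fail with probability below 1/4 are simultaneously satisfiable. For an unsatisfiable formula, at least an α/4 fraction of the pairs (i,ρ) fail, whatever the table and strategies.

### B.2 A Tiling Problem

We use independent, finite, ordered features. Each is realized by dividing [0,1] into bins of the stated probabilities. The features are:

- $x_1,\dots,x_n\in\{0,\dots,q\}$, with q=KA+1;
- uniform $\rho_1,\dots,\rho_K\in\mathbb F$;
- uniform *auxiliary* features $z_0,z_1,t_1,t_2,t_3\in\{0,1\}$, $e\in\{0,\dots,A\}$, $b,b'\in\{0,\dots,2A\}$ and $j\in[K]\times\mathbb F^3$.

Let R be q times the number of auxiliary tuples, so R=polylog n. Each nonzero value of $x_i$ has probability $w=1/(nqR^4)$. Write $\mathbf 1_i$ for a unit vector, and put $k_r=1+(K-r)A$.

For r≤K, *zone* r of clause i consists of the A cut positions of $x_i$ between $k_r$ and $k_{r-1}$. Zone K+1 consists of the cut positions of e. Label the positions of zone r with the allowed messages of round r, so that each such message occurs.

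Partition the cells into the following classes. Unmentioned features are free.

- **Wall** $(i,\rho_{\le r})$, for 0≤r<K: $x=k_r\mathbf 1_i$, $z_{r\bmod2}=0$, and the given prefix of ρ.
- **Hub** ρ: $x\in\{0,1\}^n$, $z_{K\bmod2}=0$, e=0, and the given ρ.
- **Anchor** ρ: x=0, e=A, and the given ρ.
- **Wire** (i,ρ,r,σ), for r∈[K] and σ∈𝔽³, defined below.
- A singleton class for each other cell with at most one nonzero $x_i$.
- One class ⊥ for all remaining cells. It has volume at most $R^{-8}$.

To define a wire, start at $(x_i,e,b,b')=(k_{r-1},0,0,0)$ and cross the positions of zones r and r+1 in order. Color a crossing in zone r by whether its message has $\mathrm{out}_{\rho_r}=\sigma$. Color a crossing in zone r+1 by whether its message has $\mathrm{in}_{r+1}=\sigma$.

Between consecutive crossings of equal color, insert a step increasing b. Between crossings of different colors, insert steps increasing b and then b′. Call the resulting path P.

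The wire is the boundary cycle of the grid P×(000,100,110,111), where the second factor gives t. It sits at z=(1,1), j=(r,σ) and the given ρ, with all other coordinates of x zero.

Both factor paths are monotone and turn at every vertex. So the wire is an induced even cycle whose only sub-boxes are cells and dominoes. It has two domino tilings, and each uses exactly the crossings of one color.

The *tiles* are the walls, hubs, anchors, singletons and dominoes. Let v(C) be the volume of a tile of class C. Let v(⊥) be the volume of a cell with two nonzero $x_i$. Always $v(C)\ge2^{-R}$.

**Lemma B.1 (Satisfiable case).** *If the formula is satisfiable, some tree has every leaf inside a class C and of volume at least v(C).*

*Proof.* For r=1,…,K, cut each $x_i$ at the position of its honest message in zone r and detach the upper part. Then query $\rho_r$ on the remaining box. After round K, cut e at the position of W(ρ).

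On the lower side, cut $z_{K\bmod2}$. Where it is zero, separate e=0 and there detach each $x_i\ge2$. This isolates the hub. In every other remaining part, detach each $x_i\ge1$.

In a part detached on feature i, split off $x_{i'}\ge1$ for each i′≠i. These are ⊥-leaves of the required volume. If the rest contains a wall, cut that wall's z-feature, which separates it from all wires. Where wires remain, query ρ and j, so that each box meets at most one wire.

The two honest positions crossed by a wire have the same color. Use the tiling of the other color, none of whose dominoes has been cut. Cut at all edges of P that this tiling does not use. In each resulting part, cut the t-positions that no domino there crosses.

Every unfinished box now holds at most one non-singleton tile, and holds it entirely. Isolate that tile and divide the rest into cells. ∎

Let θ=R⁻³. For a box B and a class C, define

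$$\phi(B,C)=|B\cap C|^{1+\theta}/v(C)^\theta.$$

**Lemma B.2 (Unsatisfiable case).** *If the formula is unsatisfiable, every tree with leaves labeled by classes has $\sum\phi\le1-\theta R^{-7}$.*

*Proof.* Give a charge ψ to each cell of class C in leaf B. For a hub, ψ=1−|B∩C|/v(C). For a wall, anchor or wire, ψ=1/R if B∩C is not a tile. All other charges are zero. We claim that a leaf labeled C satisfies

$$\phi(B,C)\le|B|-\theta\int_B\psi+\theta R\,|B\cap\bot|.\tag{6}$$

Since θψ≤1/2, it suffices to bound φ by $\int_{B\cap C}(1-\theta\psi)+|B\setminus C|/2+\theta R|B\cap\bot|$. There are three cases.

- If C=⊥, use $2^{\theta R}\le1+\theta R$.
- If B∩C lies in a tile, use $u^\theta\le1-\theta(1-u)$. A proper sub-box of a wall, anchor or domino omits at least a 1/R fraction of it.
- Otherwise C is a wire and B∩C is not a box. Its bounding box contains a non-wire cell of the same volume as a wire cell, so |B∖C|≥|B∩C|/R. This pays for φ≤(1+θR)|B∩C|.

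Call (i,ρ) *intact* if:

1. no cell with this ρ and with x a positive multiple of $\mathbf 1_i$ is a charged wall or wire cell;
2. anchor ρ is uncharged;
3. the part of hub ρ with $x\in\{0,\mathbf 1_i\}$ lies in one leaf.

We extract strategies and a table from the tree. For r≤K, let $Z_r$ be the box with $x=u\mathbf 1_i$ for $k_r\le u\le k_{r-1}$, and with the prefix $\rho_{<r}$ fixed. Let $Z_{K+1}$ be the box with x=0 and ρ fixed.

Let $p_r$ be the message at the first cut that divides $Z_r$, if that cut lies in zone r, and a default allowed message otherwise. Then $p_r$ depends only on i and $\rho_{<r}$, and $p_{K+1}$ depends only on ρ.

Suppose (i,ρ) is intact. No leaf contains three cells of one of its wires, so each $Z_r$ is divided. For r=K+1 this also uses condition 3.

For r≤K, the wall at $k_{r-1}$ spans $Z_r$ in every feature except $x_i$ and one z-feature. The wall or hub at $k_r$ spans that z-feature. Neither is divided within $Z_r$, so the first cut lies in zone r. Likewise, the anchor forces the first cut of $Z_{K+1}$ to be on e. By condition 3, that cut extends over $x=\mathbf 1_i$.

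The leaves tile each wire (i,ρ,r,σ) by dominoes that cross neither of its two extracted cuts. So these cuts have the same color for every σ. Hence an intact pair passes, and at least an α/4 fraction of pairs are not intact.

Let ξ₁, ξ₂, ξ₃ be the fractions of pairs that violate the three conditions. A cell with one nonzero $x_i$ has volume at least $1/(2nQ^KR^5)$. Hubs and anchors have volume at least $1/(2Q^KR)$. So the first two conditions contribute at least $(\xi_1+\xi_2)/(2R^6)$ to 𝔼ψ.

Suppose condition 3 fails for ξn clauses at ρ. Every leaf then omits from the hub an auxiliary value, or the value 0 of some $x_i$, or the value 1 of ξn features. So ψ≥ξnw/2 throughout the hub. This contributes at least $\xi_3/(4R^6)$.

Thus $\mathbb E\psi\ge\alpha/(16R^6)$. Summing (6) over the leaves proves the lemma. ∎

### B.3 Amplification

Let $m=R^{30}$, $\Delta=R^{22}$ and $L=R^{32}$. Take m independent copies of the space. A class is now a vector of classes, and v and φ are products over the copies.

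Let Φ(B) be the largest value of ∑φ over labeled trees on a box B of one copy. The product of Φ over the copies dominates φ. At any split, it is also at least the sum of its values on the two children. By induction, in the unsatisfiable case every labeled tree on the product satisfies

$$\sum\phi\le(1-\theta R^{-7})^m\le2^{-\theta R\Delta}.\tag{7}$$

Let h be an integer within 1 of the mean of log(1/v). Call a class *typical* if |log(1/v)−h|≤Δ. By Hoeffding's inequality, the atypical classes have total volume o(1).

There are at most $2^{mR}$ classes. Greedily assign them codewords $c\in\{0,1\}^L$ at pairwise distance at least L/4. Add 2L uniform bits $y_{p,0},y_{p,1}$. Let T be the parity of the bits $y_{p,c_p}$ on a typical class, and 0 elsewhere. Set $s=2^{L+h+\Delta+1}$.

**The reference tree.** In one copy, query ρ and the auxiliary features. Detach each $x_i\ge2$ where a hub is possible, and each $x_i\ge1$ elsewhere. In each detached part, split off ⊥ and query $x_i$. This identifies the class with at most $2^R$ leaves.

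So a tree for T with at most $2^{mR+L}\le s^2$ leaves can be built in quasi-polynomial time. It has at least $2^L\ge\sqrt s$ leaves.

**Satisfiable case.** Apply Lemma B.1 to the copies in turn. There are at most $2^{mR}$ leaves, of which at most $2^{h+\Delta}$ are typical. Querying the parity at the typical leaves computes T with at most s leaves.

**Unsatisfiable case.** Let t have at most $s2^{\sqrt{\log s}}\le2^{L+h+3\Delta}$ leaves. We may assume that it cuts only at bin boundaries. Indeed, replacing every bin by one independent uniform representative preserves the expected error and does not increase the size.

We bound the ±1 correlation of t with T. A typical class contributes on a leaf only if that leaf fixes all L of its parity bits.

- Leaves that do so for two classes fix at least 5L/4 bits. Their total volume is at most $2^{h+3\Delta-L/4}$.
- Every other contributing leaf has one class C. Let a=|B∩C|, where B is the leaf's projection to the m copies. Leaves with $a\le2^{-h-4\Delta}$ contribute at most $2^{-\Delta}$ in total.
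- The remaining leaves have $a\le2^{5\theta\Delta}\phi(B,C)$. Fix y, apply (7) to the restricted tree, and average over y. They contribute at most $2^{-\theta\Delta(R-5)}$.

Together with the atypical volume, the correlation is o(1). So the error of t is at least 1/2−o(1). ∎
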